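# Analysis for the Intermediate Convergence Speeds in Arimoto Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which convergence speeds the Arimoto algorithm can have on a channel with $m$ inputs, linearly independent rows and an arbitrary output space. For $m=3$ and a finite output alphabet, Nakagawa, Takei and Watabe found two speeds, exponential and $1/N$. We show that this dichotomy fails exactly when type II indices exist and all of them have infinite $\chi^2$ divergence from the optimal output distribution. With three inputs we obtain every order $N^{-\alpha}$, $\alpha>1$, and speeds arbitrarily close to exponential or to $1/N$. For every $m\ge3$ we then classify the number $T$ of iterations needed for accuracy $\epsilon$, up to factors $\epsilon^{o(1)}$ in both $T$ and $\epsilon$. At this precision, a monotone function $T$ occurs if and only if $\epsilon T$ is pieced together from $m-2$ bounded nondecreasing functions of $\epsilon$. In particular, each additional input produces new speeds.

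Keywords: channel capacity, Arimoto algorithm, convergence speed, infinite output alphabet, $\chi^2$ divergence.

## 1 Introduction

The algorithm of Arimoto [2] and Blahut [4] generates input distributions $\lambda^N$ that converge to a capacity achieving distribution $\lambda^*$. Nakagawa, Takei and Watabe [9] showed that its speed is governed by the *type II indices*, the unused inputs that satisfy the Kuhn-Tucker condition with equality. They treated full rank channels with $m=3$ inputs and any finite number of outputs. The convergence is exponential if there is no type II index. If there is one, it is of order $1/N$, provided a certain constant $\rho$ is positive. They conjectured the same equivalence for $m>3$.

In this paper, we ask how far this description can be extended. We keep the rank assumption and allow any $m$ and any output space, as when a finite constellation is used on a channel with real outputs. The results are as follows.

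1. The error $\|\lambda^N-\lambda^*\|$ is always $O(1/N)$. It is of order exactly $1/N$ if and only if some type II index has finite $\chi^2$ divergence from the optimal output distribution (Theorem 1).
2. For one type II index we give the exact asymptotic law (Theorem 2). Three inputs already produce a continuum of speeds between exponential and $1/N$ (Theorem 3).
3. For $k$ type II indices we characterize all possible speeds at the level of exponents (Theorems 4 and 5). This is the main result. The class of speeds grows strictly with $k$.

For instance, there is a channel with four inputs on which, for a sequence $\epsilon\to0$, the error reaches about $\epsilon$ in $\epsilon^{-o(1)}$ iterations and then stalls until iteration $\epsilon^{-1+o(1)}$. This is impossible with three inputs.

## 2 Related works

Arimoto [2] proved an $O(1/N)$ bound for the error in capacity. Exponential convergence to an interior $\lambda^*$ was studied in [2] and by Yu [12]. The analysis of [9] was continued for general $m$ in [10] and [11]. There the $1/N$ order is proved for the recurrence obtained by truncating the Taylor expansion at the second order, under additional assumptions such as diagonal dominance. All these works assume a finite output alphabet. Hayashi [6] treats general output spaces in a wider framework, with upper bounds on the error.

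Slow convergence at degenerate boundary points was also studied for rate distortion problems by Agmon et al. [1], and for Bregman methods with Lipschitz gradients by Azizian et al. [3]. In our main case the gradient is not Lipschitz at $\lambda^*$, and the Hessian matrix used in [9]–[11] does not exist. The same singularity is known in statistics as infinite Fisher information at the boundary of a mixture model [8].

We take from [9] the classification of indices, the treatment of the type I block (see also [12]), and the averaging argument in Theorem 2.

## 3 Channel and channel capacity

A channel consists of probability measures $P^1,\dots,P^m$, $m\ge2$, on a measurable space. **We assume throughout that these rows are linearly independent.** For an input distribution $\lambda$ put
$$Q_\lambda=\sum_i\lambda_iP^i,\qquad D_i(\lambda)=D(P^i\|Q_\lambda),\qquad I(\lambda)=\sum_i\lambda_iD_i(\lambda).$$
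The function $I$ is continuous. Let $\lambda^*$ attain its maximum $C$, and put $Q^*=Q_{\lambda^*}$ and $D_i^*=D_i(\lambda^*)$. For every output distribution $Q$,
$$\sum_i\lambda_iD(P^i\|Q)=I(\lambda)+D(Q_\lambda\|Q).\tag{1}$$

The Kuhn-Tucker condition keeps its usual form (cf. [7]):
$$D_i^*\le C\ \text{ for all } i,\quad\text{with equality if }\lambda_i^*>0.\tag{2}$$
Indeed, for $\lambda=(1-s)\lambda^*+se_i$, (1) gives $C\ge I(\lambda)\ge(1-s)C+sD_i(\lambda)$. Let $s\to0$ and use lower semicontinuity to get $D_i^*\le C$. The equalities follow from $\sum\lambda_i^*D_i^*=C$. By (1), condition (2) is also sufficient for optimality, and $\lambda^*$ is unique.

Write $E$ for expectation under $Q^*$ and $L_i=dP^i/dQ^*$. By (2), $L_i$ exists and $E[L_i\log(1+L_i)]<\infty$. If $\lambda_i^*>0$, then $L_i\le1/\lambda_i^*$.

## 4 Arimoto algorithm

### 4.1 Recurrence formula

Starting from any $\lambda^0$ with positive components, the algorithm is
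$$\lambda_i^{N+1}=\lambda_i^Ne^{D_i(\lambda^N)}/Z_N,\qquad Z_N=\sum_j\lambda_j^Ne^{D_j(\lambda^N)}.$$
We call $(\lambda^N)$ an orbit, and put $\mu^N=\lambda^N-\lambda^*$ and $V_N=D(\lambda^*\|\lambda^N)$. The letter $K$ denotes positive constants that may depend on the channel and on $\lambda^0$, and may change from line to line. We write $a\asymp b$ if $a/K\le b\le Ka$.

The following is Arimoto's argument.

**Lemma 1.** $V_N-V_{N+1}\ge\|\mu^N\|^2/K$. In particular, $\mu^N\to0$.

**Proof:** Let $q=\sum_i\lambda_i^NL_i$. By (2) and Jensen's inequality, $e^{D_i(\lambda^N)-C}\le E[L_i/q]$, so $Z_N\le e^C$. By (1),
$$V_N-V_{N+1}=C+D(Q^*\|Q_{\lambda^N})-\log Z_N\ge D(Q^*\|Q_{\lambda^N}).$$
Now use Pinsker's inequality and linear independence. ∎

### 4.2 Type of index

As in [9], an index $i$ is of type I if $\lambda_i^*>0$, of type II if $\lambda_i^*=0$ and $D_i^*=C$, and of type III if $D_i^*<C$. Let $k$ be the number of type II indices. Since $C>0$, at least two indices are of type I, so $k\le m-2$.

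We call a type II index **light** if $E[L_i^2]<\infty$, that is, $\chi^2(P^i\|Q^*)<\infty$, and **heavy** otherwise. With a finite output alphabet, every type II index is light. Define
$$h_i(x)=E[L_i\log(1+xL_i)],\qquad x\ge0.$$
This function is increasing and concave, with $h_i(0+)=0$. As $x\downarrow0$, the ratio $h_i(x)/x$ increases to $E[L_i^2]$.

### 4.3 An example of convergence speed

**Example 1.** Let the rows be the normal distributions $\mathcal N(1,1)$, $\mathcal N(-1,1)$ and $\mathcal N(0,\sigma^2)$. For a suitable $\sigma^2>2$, the third index is of type II, which is the "right triangle" case of [9]. Nevertheless,
$$\|\mu^N\|=N^{-(\sigma^2-1)+o(1)},$$
so the convergence is neither exponential nor of order $1/N$. We verify this in Section 9.

## 5 Expansion of the recurrence about $\lambda^*$

For type II indices write $x_i(N)=\lambda_i^N$, and put
$$X(N)=\sum_{j\in\mathrm{II}}x_j(N),\qquad r_i(N)=E\Big[L_i\log\Big(1+\sum_{j\in \mathrm{II}}x_j(N)L_j\Big)\Big]\ge h_i(x_i(N)).$$

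For $i$ of type I and any $j$, the number $\Gamma_{ij}=E[L_iL_j]$ is finite. The type I block $\Gamma_{\rm I}$ is positive definite. Hence for each type II index $s$ there is a unique vector $v^s$ such that $v^s_s=1$, its other components outside type I vanish, and $(\Gamma v^s)_i=0$ for all $i$ of type I.

**Lemma 2.** If $k=0$, then $\mu^N\to0$ exponentially. If $k\ge1$, then $x_i(N+1)/x_i(N)\to1$ for each type II index $i$, and
$$\mu^N=\sum_{s\in\mathrm{II}}x_s(N)v^s+o(X(N)),\qquad\|\mu^N\|\asymp X(N)=O(1/N),\tag{3}$$
$$\log\frac{x_i(N)}{x_i(N+1)}=r_i(N)+O(X(N)).\tag{4}$$

**Proof:** We omit $N$ and mark the next iterate by a prime. Let $q=\sum\lambda_jL_j$, and let $Y$ be the total probability of the type III indices. The type I densities are bounded, so, uniformly on the output space,
$$\log q=\log\Big(1+\sum_{j\notin \mathrm I}\lambda_jL_j\Big)+O(\|\mu\|).\tag{5}$$
For $a,b>0$ and any positive function $W\ge aL_i$,
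$$0\le E[L_i\log(1+bL_j/W)]\le b/a.\tag{6}$$
In particular, $L_i\log(1+\sum_jL_j)$ is integrable. Dominated convergence gives $D_i=D_i^*-E[L_i\log q]\to D_i^*$, and therefore $\lambda_i'/\lambda_i\to e^{D_i^*-C}$. Thus $Y$ decays exponentially, while $x_i'/x_i\to1$ for type II.

Dominated convergence also gives $E[q-1-\log q]=o(\|\mu\|)$. Put $\xi_i=(\Gamma\mu)_i$ for $i$ of type I. Then $D_i-C=-\xi_i+o(\|\mu\|)$ for these $i$. Since $\sum_{\rm I}\lambda_i^*\xi_i=\sum_j\mu_j=0$, we obtain
$$\log Z_N-C=O(Y)+o(\|\mu\|).\tag{7}$$
Up to errors of this size, $\mu_i'-\mu_i$ equals $-\lambda_i^*\xi_i$ for type I and $0$ for the other types. With $\Lambda=\operatorname{diag}(\lambda_i^*)_{i\in\rm I}$, this gives
$$\xi'=\xi-\Gamma_{\rm I}\Lambda\xi+O(Y)+o(\|\mu\|).$$

The matrix $\Gamma_{\rm I}\Lambda$ is stochastic and similar to a positive definite matrix, so its eigenvalues lie in $(0,1]$. Also $\|\mu\|\asymp|\xi|+X+Y$. In a suitable norm we therefore have $|\xi'|\le\theta|\xi|+KY+o(X)$ for large $N$, with $\theta<1$.

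If $k=0$, this proves exponential convergence. If $k\ge1$, then $X'/X\to1$ and $Y=o(X)$, so $\xi=o(X)$. This proves the expansion in (3) and $\|\mu\|\asymp X$.

Next, $X\le V_N\le K\|\mu\|$. Lemma 1 gives $V_N-V_{N+1}\ge V_N^2/K$, so $X\le V_N=O(1/N)$.

Finally, (4) follows from (5) and (7). By (6), deleting the type III terms in (5) costs at most $Y/x_i$, which is exponentially small and hence $o(X)$. ∎

Since $r_i(N)\to0$, (4) implies for large $N$ that
$$x_i(N)h_i(x_i(N))\le2\big(x_i(N)-x_i(N+1)\big)+Kx_i(N)X(N).\tag{8}$$

## 6 On convergence speed

**Theorem 1.** The following hold for every orbit.

1. If there is no type II index, the convergence is exponential.
2. If there is a light type II index, then $\|\mu^N\|\asymp1/N$.
3. If type II indices exist and all are heavy, then $N\|\mu^N\|\to0$ and $\frac1N\log\|\mu^N\|\to0$.

**Proof:** Part 1 and the last limit in part 3 follow from Lemma 2.

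Let $j$ be heavy and $\eta>0$. By (3) and (4), one step increases $\log(Nx_j)$ by at most $K/N-h_j(x_j)$. Since $h_j(x)/x\to\infty$, this is below $-1/N$ whenever $N$ is large and $Nx_j\ge\eta$. Hence $Nx_j(N)\to0$, which proves part 3.

For part 2, let $S(N)$ be the total probability of the light indices. Using $\log^2(1+y)\le y\log(1+y)$ and the Cauchy-Schwarz inequality, we have for light $i$
$$r_i\le KS+K\sum_{j\text{ heavy}}\sqrt{x_jh_j(x_j)}.$$
For heavy $j$, (8) shows that the sum of $x_jh_j(x_j)$ over the times $[N,2N]$ is $o(1/N)$. The sum of its square roots is therefore $o(1)$. By (3) and (4), $S(n)\le KS(N)$ on this interval. Hence
$$S(n)\ge S(N)\exp\big(-KNS(N)-o(1)\big),\qquad N\le n\le2N.$$
The bounded sequence $y_p=2^pS(2^p)$ thus satisfies $y_{p+1}\ge2y_pe^{-Ky_p-o(1)}$. For large $p$ it increases when it is small, and it never falls by more than a constant factor. So it is bounded away from $0$, and the same follows for $nS(n)$. ∎

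For finite output alphabets, part 3 cannot occur. This gives the equivalence conjectured in [9, Section 7.2], with "$1/N$ order" read as $\|\mu^N\|\asymp1/N$. We now determine what happens in part 3.

## 7 Convergence speed in case of one type II index

### 7.1 The asymptotic law

**Theorem 2.** Let $s$ be the only type II index and $x(N)=\lambda_s^N$. Then $\mu^N/x(N)\to v^s$. If $s$ is light, then $Nx(N)\to1/\rho$, where $\rho=E[(\sum_jv^s_jL_j)^2]>0$. If $s$ is heavy, then
$$\lim_{N\to\infty}\frac1N\int_{x(N)}^1\frac{dy}{y\,h_s(y)}=1.\tag{9}$$

**Proof:** The first assertion is (3).

If $s$ is heavy, (4) gives $\log(x/x')=(1+o(1))h_s(x)$. Since $x'/x\to1$ and $h_s$ is increasing and concave, $h_s(y)/h_s(x)\to1$ uniformly for $y\in[x',x]$. The increments of the integral in (9) thus tend to $1$, and so do their averages.

If $s$ is light, (7) gives $\log(x/x')=E[L_s\log q]+o(x)$. Delete the type III terms from $q$ by (6). Then $(\log q)/x$ is bounded in absolute value by $K(1+L_s)$ and tends to $\sum_j v^s_jL_j$. Hence
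$$1/x'-1/x\to E\Big[L_s\sum_jv^s_jL_j\Big]=\rho,$$
where the equality uses the definition of $v^s$. Linear independence gives $\rho>0$, and averaging completes the proof. ∎

The light case contains Theorem 7 of [9].

### 7.2 Construction of channels

An *atom* is a triple $(p,\ell,R)$ with $p>0$, $\ell\ge1$, and $R=(R_1,\dots,R_k)\ne0$, where each $R_i$ is $0$ or at least $1$. It will be an output symbol with probability $p/\ell$ under $Q^*$ and $R_ip$ under $P^i$.

**Lemma 3.** Suppose that a countable family of atoms satisfies
$$\sum_a\sum_{i:R_{ia}>0}R_{ia}p_a\big(1+\log(R_{ia}\ell_a)\big)<\infty.$$
Then there is a channel with countably many outputs, two type I indices, $k$ type II indices and no others, which contains all but finitely many of these atoms. For this channel,
$$\log\frac{x_i(N)}{x_i(N+1)}=\sum_aR_{ia}w_a(N)+O(X(N)),\qquad w_a=p_a\log\Big(1+\ell_a\sum_jR_{ja}x_j\Big).\tag{10}$$

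**Proof:** Discard finitely many atoms so that the sum in the hypothesis is small. Add outputs $+,-,b_0,\dots,b_k$. Let $Q^*(\pm)=1/4$ and $Q^*(a)=p_a/\ell_a$, and divide the remaining mass equally among $b_0,\dots,b_k$. The rows $P^\pm=Q^*\pm\frac14(\delta_+-\delta_-)$ have average $Q^*$ and divergence $\frac12\log2$ from it.

For $1\le i\le k$, put $P^i(a)=R_{ia}p_a$. Distribute the remaining mass of $P^i$ in proportion to $(1-s_i)\bar Q+s_i\delta_{b_i}$, where $\bar Q$ is $Q^*$ conditioned on the added outputs. Then $D(P^i\|Q^*)$ is near $0$ at $s_i=0$ and exceeds $\log 2$ at $s_i=1$. Choose $s_i\in(0,1)$ so that it equals $\frac12\log2$. By (2), the types are as stated.

Comparing densities at $b_i$ and $b_0$, and then at $+$ and $-$, proves linear independence. Finitely many outputs or atoms contribute only $O(X)$, so (4) gives (10). ∎

### 7.3 Speeds between exponential and $1/N$

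**Theorem 3.** For each of the following properties there is a channel with three inputs, countably many outputs and a heavy type II index, all of whose orbits have that property.

1. $\|\mu^N\|\asymp N^{-\alpha}$, for a given $\alpha>1$.
2. $-\log\|\mu^N\|\asymp N^\beta$ for large $N$, for a given $0<\beta<1$.
3. $\|\mu^N\|=O(e^{-\delta_NN})$, for a given positive sequence $\delta_N\to0$.
4. $N\omega_N\|\mu^N\|\to\infty$, for a given sequence $\omega_N\to\infty$.

**Proof:** Use Lemma 3 with $k=1$, $R=1$ and $a=1,2,\dots$. Then $h(x)=\sum p_a\log(1+\ell_ax)+O(x)$. In each case $\sum p_a\ell_a=\infty$, so the index is heavy.

For part 1, take $p_a=e^{-a}$ and $\ell_a=e^{\alpha a}$. Then $h(x)\asymp x^{1/\alpha}$, and (9) applies.

For part 2, take $p_a=a^{-1-1/\beta}$ and $\ell_a=e^a$. Then $h(e^{-u})\asymp u^{1-1/\beta}$, and (9) applies.

For part 3, choose strictly increasing positive integers $N_a$ with $\delta_N\le2^{-a-3}$ for $N\ge N_a$. Put $u_a=2N_{a+1}$, $p_a=2^{-a}/u_a$ and $\ell_a=e^{u_a}$. For large $a$, $h(e^{-u})\ge2^{-a-1}$ when $u\le u_a/2$. From some time $N_0$ on, $\log(x/x')\ge h(x)/2$. So for large $N\in[N_a,N_{a+1}]$,
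$$-\log x(N)\ge\min\{u_a/2,\ 2^{-a-2}(N-N_0)\}\ge\delta_NN.$$

For part 4, take $\ell_a=1/p_a=e^{u_a}$, with $u_a\ge a$ so sparse that $\nu(N)=\#\{a:u_a\le2N\}=o(\omega_N)$. Then $h(x)/x\le K+\nu(\log(1/x))$. Eventually $\log(1/x(N))\le N$, so $1/x(N+1)-1/x(N)\le K+2\nu(N)$. Hence $1/x(N)=o(N\omega_N)$. ∎

Parts 3 and 4 show that neither limit in Theorem 1(3) admits a rate valid for all channels.

## 8 Convergence speed in case of $k$ type II indices

### 8.1 Profile of an orbit

Let
$$T(u)=\min\{N:\|\mu^N\|\le e^{-u}\}$$
be the number of iterations needed for accuracy $\epsilon=e^{-u}$. Let $\tau\ge0$ be a nondecreasing function, defined for large $u$. We say that the orbit has **profile** $\tau$ if, for every $\eta\in(0,1)$ and all large $u$,
$$\tau((1-\eta)u)-\eta u\le\log T(u)\le\tau((1+\eta)u)+\eta u.\tag{11}$$
The order $N^{-\alpha}$ has profile $u/\alpha$. Exponential and stretched exponential speeds have profile $0$.

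We call such a function $\tau$ **$k$-admissible** if there are nondecreasing functions $\varphi_1,\dots,\varphi_k\ge0$ with
$$\min_{1\le i\le k}|u-\tau(u)-\varphi_i(u)|=O(\log u).\tag{12}$$
Here $u-\tau(u)$ is the logarithm of the gain over $T=1/\epsilon$. Condition (12) says that this gain follows one of $k$ monotone functions at each accuracy, and may switch among them.

### 8.2 Classification of profiles

**Theorem 4.** Every orbit of a channel with $k\ge1$ type II indices has a $k$-admissible profile. If all these indices are heavy, then for every large $u$ one of them, $i=i(u)$, satisfies
$$T(u)\le\frac{Ku}{h_i(e^{-u})},\qquad T(u+K)\ge\frac1{K\,h_i(e^{-u})}.\tag{13}$$

**Proof:** See Appendix A. ∎

**Theorem 5.** Let $k\ge1$ and let $\tau$ be $k$-admissible. There is a channel with $k+2$ inputs, countably many outputs and $k$ heavy type II indices, all of whose orbits have profile $\tau$.

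**Proof:** See Appendix B. ∎

The idea of the construction is as follows. A slow index that is to determine the speed at a later stage must first be made very small, or it would dominate the error too early. An atom used by that index alone would achieve this, but would also make the index fast at all later times.

We use instead an atom that the index shares with the currently dominant one. By (10), this atom lowers the logarithm of the waiting probability $R$ times as much as that of the dominant probability. Its contributions to the two second moments $E[L_i^2]$ differ only by the factor $R^2$, which will be negligible at the level of exponents.

### 8.3 Summary of Section 8

The function $0$ is $1$-admissible, and $k\le m-2$. So for channels with $m\ge3$ linearly independent rows we have proved:

> Every orbit has an $(m-2)$-admissible profile, and every $(m-2)$-admissible function is the profile of all orbits of some such channel.

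## 9 Evaluation of examples

**Example 1 (continued).** Let $Q^*$ be the average of the first two rows and $C$ their common divergence from it. A decision by the sign of the output errs with probability less than $0.16$, so $C>0.25$. With $G$ standard normal,
$$D(P^3\|Q^*)=\sigma^2/2-\log\sigma-\mathbb E\log\cosh(\sigma G).$$
At $\sigma^2=2$, the bound $\log\cosh y\ge|y|-\log2$ shows that this is at most $1+\frac12\log2-2/\sqrt\pi<0.22$. It tends to infinity with $\sigma$, so it equals $C$ for some $\sigma^2>2$. For this $\sigma$, the third index is of type II.

Put $\alpha=\sigma^2-1>1$. Since $\log L_3(y)=\frac12(1-\sigma^{-2})y^2+O(1+|y|)$, we have $P^3(L_3>s)=s^{-1/\alpha+o(1)}$. Therefore
$$h_3(x)=\int_0^\infty P^3(L_3>s)\frac{x\,ds}{1+xs}=x^{1/\alpha+o(1)}.$$
The index is heavy, and (9) gives $\|\mu^N\|=N^{-\alpha+o(1)}$.

**Example 2 (stalling with four inputs).** Let $M_n=2^{2^n}$, and let $\tau=M_n-M_{n-1}$ on $[M_n,M_{n+1})$. On this interval, $u-\tau(u)$ increases within $[M_{n-1},M_{n+1})$. Separating even and odd $n$ shows that $\tau$ is $2$-admissible.

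Take the channel of Theorem 5 and put $\epsilon=e^{-M_n}$. The error reaches $\epsilon^{1-o(1)}$ within $\epsilon^{-o(1)}$ iterations. For any fixed $\eta>0$, reaching $\epsilon^{1+\eta}$ takes $\epsilon^{-1+o(1)}$ iterations. With three inputs this is impossible, because a $1$-admissible function satisfies $\tau(u')-\tau(u)\le u'-u+O(\log u')$ for $u<u'$.

**Example 3 (each input gives new speeds).** Let $k\ge2$, and let $M$ run through the powers of $4k$. Divide $[M,2M)$ into $k$ equal intervals. On these, let $u-\tau(u)$ take the successive values
$$\frac{kM}{2k},\ \frac{(k-1)M}{2k},\ \dots,\ \frac M{2k}.$$
On $[2M,4kM]$, let it rise linearly from $M/(2k)$ to $2kM$. The slope is at most $1$, so $\tau$ is nondecreasing.

Assign each linear piece and its two adjacent steps to the same function $\varphi_i$, and use all $k$ functions on each staircase. Each staircase lies above the preceding one, so $\tau$ is $k$-admissible.

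Any other profile of an orbit with profile $\tau$ agrees with $\tau$ up to $o(M)$ at the midpoints of the $k$ steps. No nondecreasing function can account for two of these values in (12). Thus $\tau$ occurs with $k+2$ inputs and does not occur with fewer.

## 10 Conclusion

For channels with linearly independent rows, the dichotomy of [9] holds for every $m$, unless type II indices exist and are all heavy. In that case, the speed lies strictly between exponential and $1/N$. With one type II index it is given by (9). With several, the possible speeds at the precision (11) are exactly those described by (12). We have not obtained a classification up to constant factors for $k\ge2$.

## Appendix A. Proof of Theorem 4

If some type II index is light, Theorem 1 gives the profile $\tau(u)=u$. So let all be heavy. Then $X(N)=o(1/N)$.

Put $N=T(u)$ and $\varepsilon=X(N)$. By Lemma 2, $\varepsilon\asymp e^{-u}$, and so $h_j(\varepsilon)\asymp h_j(e^{-u})$. Let $c=1/(10k^3)$, and call $j$ *large* if $x_j(N)\ge c\varepsilon$. Let $i$ maximize $h_i(\varepsilon)$ among the large indices.

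On $[N/2,N]$ the error terms in (4) sum to $o(1)$. Thus $x_i\ge c\varepsilon/2$ there, and
$$\log\frac1{c\varepsilon}\ge\frac N3h_i(c\varepsilon/2)-1\ge\frac{cN}6h_i(\varepsilon)-1.$$
This is the first inequality of (13).

Next let $\Delta=\lfloor c/h_i(\varepsilon)\rfloor$. Since $i$ is heavy, $\varepsilon\Delta\to0$. By (4) and induction, $X\le2\varepsilon$ on $[N,N+\Delta]$. For every type II index $j$,
$$\sum_{n=N}^{N+\Delta-1}x_j(n)h_j(x_j(n))\le4c\varepsilon.$$
If $j$ is a large index, this holds because each term is at most $4\varepsilon h_i(\varepsilon)$. Otherwise it follows from (8).

The increasing function $\psi(y)=y\log(1+y)$ satisfies $\psi(ky)\le k^2\psi(y)$. Hence
$$\sum_jx_jr_j=E\,\psi\Big(\sum_jx_jL_j\Big)\le k^2\sum_jx_jh_j(x_j).$$
By (4), $X$ loses at most $4k^3c\varepsilon+o(\varepsilon)\le\varepsilon/2$ on $[N,N+\Delta]$. So $T(u+K)>N+\Delta$, which is the second inequality of (13).

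Put $g_j(u)=-\log h_j(e^{-u})$. Both $g_j$ and $\varphi_j(u)=u-g_j(u)$ are nondecreasing and tend to infinity. In particular, $g_j$ is $1$-Lipschitz. For a large $u_0$, define
$$\tau(u)=\sup_{u_0\le v\le u}g_{i(v)}(v).$$
By (13), $\log T(u)-O(\log u)\le\tau(u)\le\log T(u+K)+K$, so $\tau$ is a profile.

To check (12), choose $v$ attaining the supremum within $1$. If $v\ge u-K$, then $\tau(u)=g_{i(v)}(u)+O(1)$. Otherwise (13) gives
$$g_{i(u)}(u)\le\tau(u)\le\log T(u)+O(1)\le g_{i(u)}(u)+O(\log u).$$
In both cases (12) holds. ∎

## Appendix B. Proof of Theorem 5

The atoms are arranged in blocks $l\ge l_0$, with $l_0$ large. Put
$$t_l=\tau(l^8)+l^5,\qquad f_l=l^8-\tau(l^8)+2l^5,\qquad u_l=t_l+f_l=l^8+3l^5.$$
Then $t_l\ge l^5$ and $t_{l+1}-t_l\ge l^4$, and (12) gives $f_l\ge l^5$. Block $l$ will bring the error to about $e^{-u_l}$ at about time $e^{t_l}$. Times are rounded up to integers. Estimates on orbits are asserted for all sufficiently large $l$.

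### B.1 Choice of leaders

Let $G(v)=v^8-\tau(v^8)+v^5$, so that $f_l=G(l)+l^5$.

**Lemma 4.** Each block $l$ can be given a *leader* $i(l)\in\{1,\dots,k\}$ so that:

- (a) if $l<n$ and $i(l)=i(n)$, then $G(l)\le G(n)$;
- (b) if $i(l)\ne i(l-1)$, then $G(l)<G(l-1)$.

**Proof:** Split the integers $l\ge l_0$ into maximal runs on which $G(l)$ is nondecreasing. Order the runs by declaring $J\prec J'$ if $J$ comes before $J'$ and $\max_JG\le\min_{J'}G$.

Suppose that $J_0,\dots,J_k$, listed from left to right, are pairwise incomparable. The numbers $c_a=\max_{b\ge a}\min_{J_b}G$ are nonincreasing in $a$, and $c_a$ lies between two values of $G$ on $J_a$. The function $G$ is a continuous function minus a nondecreasing one, so it takes all intermediate values when it rises. Hence there are real points $v_a$ in the convex hull of $J_a$ with $G(v_a)=c_a$.

For $a<b$ we have $v_b\ge v_a+1$. Therefore $u-\tau(u)$ falls by at least $v_b^5-v_a^5\ge v_b^4$ from $u=v_a^8$ to $u=v_b^8$. But two of the $k+1$ points use the same $\varphi_i$ in (12), and for these the fall is at most $O(\log v_b)$. This is a contradiction when $l_0$ is large.

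Dilworth's theorem [5] states that a partially ordered set, finite or infinite, without $k+1$ pairwise incomparable elements is a union of $k$ chains. Give each chain its own leader. ∎

### B.2 Definition of the channel

All $k$ indices are *active* in block $l_0$. Suppose that $j$ is active in block $l$, and let $n>l$ be the next block that it leads ($n=\infty$ if there is none).

- If $j\ne i(l)$ and $n\le l^2$, we say that $j$ is *parked* in block $l$. It is next active in block $n$.
- Otherwise $j$ is active in block $l+1$.

Leaders are always active. For each $l$, every index is active in some block in $[\sqrt l,l]$.

An atom has *time* $t$ and *height* $f$ if $p=e^{-t}$ and $\ell=e^{t+f}$. It is *private* to $j$ if $R$ is the $j$th unit vector. Block $l$ consists of the following atoms.

| Atom | Time | Height | Vector $R$ |
|---|---|---|---|
| A | $t_l$ | $f_l$ | private to the leader |
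| B (one for each other active $j$) | $t_l$ | $f_l+2l$ | private to $j$ |
| C | $t_l+2l$ | $f_l+l$ | $1$ for the leader, $R_{jl}$ for $j$ parked in block $l$, otherwise $0$ |
| D | $t_l+l^2$ | $f_l+2l$ | private to the leader |

Let $H_j(l)$ be the largest height of an atom private to $j$ in the blocks up to $l$, and put $U_j(l)=H_j(l)+t_l$. For $j$ parked in block $l$ until block $n$, set
$$R_{jl}=\max\Big\{1,\ \frac{u_n-U_j(l)-l^2-2l}{l^2+4l}\Big\}\le2l^{16}.\tag{14}$$

We claim that for large $n$,
$$H_{i(n)}(n-1)\le f_n.\tag{15}$$
Let $j=i(n)$ be active in a block $l<n$. We must show $f_l+2l\le f_n$. This is clear for $l=l_0$ and large $n$. For $l>l_0$, by (a) we may assume that $n$ is the next block led by $j$. If $j$ leads $l$ or $l-1$, Lemma 4 gives $G(l)\le G(n)$, so $f_n-f_l\ge l^4$. Otherwise $j$ was active in block $l-1$, neither leading nor parked. Then $n>(l-1)^2$, and $f_n\ge(l-1)^{10}>f_l+2l$. This proves (15).

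By (15), $U_{i(l)}(l)=u_l+2l$. Also $u_n-U_j(l)\ge t_n-t_l\ge l^4$ in (14), so for large $l$ the maximum there is the second term.

Since $t_l\ge l^5$, Lemma 3 applies and defines the channel. A private atom of height $f$ contributes $e^f$ to $E[L_j^2]$, so all $k$ indices are heavy. Fix an orbit and put $z_j=-\log x_j$. By Theorem 1, the error term in (10) is eventually at most $1/N$ in absolute value.

### B.3 Upper bounds for the probabilities

**Lemma 5.** If an atom of block $l$ has time $t$, height $f$ and $R_i=1$, then
$$Nx_i(N)\le l^9e^{-f}\qquad\text{for all }N\ge e^{t+l}.\tag{16}$$

**Proof:** Let $N\ge8e^t$. While $x_i\ge e^{-t-f}$, (10) shows that $z_i$ increases by at least $e^{-t}/2$ in each step. Since $t+f\le2l^8$, we have $x_i<e^{-t-f}$ at some time $N\in[8e^t,5l^8e^t]$. At this time $Nx_i\le5l^8e^{-f}$.

Whenever $Nx_i\ge8e^{-f}$, the atom contributes at least $e^{-t}\log(1+8e^t/N)\ge4/N$ to (10), so $Nx_i$ decreases. Otherwise one step at most doubles it. This proves (16). ∎

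For $e^{t_l+l}\le N\le e^{t_{l+1}+l+1}$, apply (16) to each index, using a block in $[\sqrt l,l]$ where it is active. This gives $NX(N)\le kl^9e^{-l^{5/2}}$. As $\log N\le3l^8$, we obtain
$$NX(N)\le\exp\big(-(\log N)^{1/4}\big).\tag{17}$$
Hence the error terms in (10) are summable. In particular, no $z_j$ ever falls by more than a constant.

Call a quantity attached to block $l$ *negligible* if it is at most $l^Ke^{-l}$. Such quantities remain summable over $l$ after multiplication by the $R_{jl}$. Let $w_l$ be the term $w_a$ of atom C in block $l$, and put $\Omega_l=[e^{t_l+l},e^{t_l+l^2+l})$. We have
$$w_l\le e^{f_l+l}x_{i(l)}+e^{f_l+l}\sum_{j\text{ parked in }l}R_{jl}x_j.\tag{18}$$
The following three sums are negligible.

**(N1)** The sum of $w_a(N)$ over $N<e^{t-l}$, for an atom of block $l$ with time $t$. Indeed, $w_a\le l^Ke^{-t}$.

**(N2)** The sum over $\Omega_l$ of the second term in (18). This follows from (16) for the atoms B.

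**(N3)** The sum of $w_l(N)$ outside $\Omega_l$. Before $\Omega_l$, use (N1). After $\Omega_l$, (16) for the atoms B and D gives $w_l\le l^Ke^{-l}/N$, which suffices for $\log N\le l^{40}$. By (17), the remaining sum is at most $l^K\exp(2l^8-l^{10})$.

Next we show that
$$\sum_{N\in\Omega_l}w_l(N)\le l^2+4l.\tag{19}$$
At the start of $\Omega_l$, (16) for atom A gives $z_{i(l)}\ge u_l$. Each term $w_l(N)$ is less than $1$. Once the partial sum exceeds $l^2+3l$, (10) gives $x_{i(l)}\le Ke^{-u_l-l^2-3l}$. The first term in (18) then sums to at most $Ke^{-l}$ over the rest of $\Omega_l$. Together with (N2), this proves (19).

### B.4 Lower bounds for the probabilities

Let $e^{t_l-l}\le N<e^{t_{l+1}-l-1}$. Put $b_j(N)=R_{jl}w_l(N)$ if $j$ is parked in block $l$ and $N\in\Omega_l$, and $b_j(N)=0$ otherwise. A private atom of height $f$ contributes at most $e^fx_j$ to (10). So by (17), (18) and (N1)–(N3),
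$$z_j(N+1)-z_j(N)\le3l\,e^{H_j(l)}x_j(N)+b_j(N)+\zeta_N,$$
where $\zeta_N\ge0$ and $\sum\zeta_N<\infty$.

The left side is eventually at most $1$, so the first term on the right may be replaced by its minimum with $1$. Put $y_j(N)=\exp(z_j(N)-\sum_{n<N}\zeta_n)$, so that $y_j\asymp1/x_j$. Since $e^s\le1+2s$ on $[0,1]$,
$$y_j(N+1)\le\big(y_j(N)+6l\,e^{H_j(l)}\big)e^{b_j(N)}.\tag{20}$$

We claim that for some $K_1\ge1$,
$$y_j(e^{t_l-l})\le K_1e^{U_j(l)}\qquad\text{whenever $j$ is active in block }l.\tag{21}$$
We pass from one active block $l$ to the next one, $n$. This step works beyond a threshold for $l$ that does not depend on $K_1$, so $K_1$ can be chosen to start the induction. Between the two blocks, the additive terms in (20) total at most $7n\,e^{H_j(l)+t_n-n}\le\frac12e^{U_j(n)}$.

If $j$ is not parked in block $l$, then $b_j=0$ and $e^{U_j(l)}\le\frac12e^{U_j(n)}$. So (21) holds for $n$.

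If $j$ is parked, then by (19) and (14), the value of $y_j$ at the end of $\Omega_l$ is at most
$$K_1\exp\big(U_j(l)+l^2+2l+R_{jl}(l^2+4l)\big)=K_1e^{u_n}\le\tfrac12K_1e^{U_j(n)}.$$
From then until block $n$ we have $b_j=0$, so again (21) holds for $n$.

Applying (21) to the leader, we obtain
$$X(N)\ge e^{-u_l-2l}/K\qquad\text{for all }N\le e^{t_l-l}.\tag{22}$$

### B.5 Effect of the shared atom

Let $i=i(l)$, $N_1=e^{t_l+3l}$ and $N_2=e^{t_l+l^2-l}$. By (20) and (21), $z_i(N_1)\le u_l+6l$. By (16) for atom C, $z_i(N_2)\ge u_l+l^2-l$.

On $[N_1,N_2)$, all terms of (10) other than $w_l$ contribute $O(1)$ to $z_i$. For atom D and the later blocks this is (N1), and for the earlier shared atoms it is (N3). The remaining private atoms of $i$ have height at most $f_l$ by (15). By (16) for atom C, each contributes at most $l^9e^{-l}/N$ per step. Therefore
$$\sum_{N_1\le N<N_2}w_l(N)\ge l^2-8l.$$

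Let $j$ be parked in block $l$ until block $n$. Applying (16) to its highest private atom gives $z_j(N_1)\ge U_j(l)$. Hence, by (10) and (14), for all $N\ge N_2$,
$$z_j(N)\ge U_j(l)+R_{jl}(l^2-8l)-K\ge(1-13/l)\,u_n.\tag{23}$$

Now consider any large block $l$ and any $N\ge e^{t_l+l^2}$. An index active in block $l$ has $z_j(N)\ge u_l$ by (16). An inactive index was parked in a block $l'\in[\sqrt l,l)$ until a block $n>l$, so (23) applies to it. Thus
$$X(N)\le k\exp\big(-(1-13/\sqrt l)\,u_l\big)\qquad\text{for all }N\ge e^{t_l+l^2}.\tag{24}$$

Finally, fix $\eta\in(0,1)$ and let $u$ be large. Recall that $\|\mu^N\|\asymp X(N)$. Choosing $l$ with $(1+\eta/2)u\le l^8\le(1+\eta)u$, we get from (24)
$$\log T(u)\le t_l+l^2+1\le\tau((1+\eta)u)+\eta u.$$
Choosing $l$ with $(1-\eta)u\le l^8\le(1-\eta/2)u$, we get from (22)
$$\log T(u)\ge t_l-l\ge\tau((1-\eta)u).$$
This proves (11). ∎
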